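# A Counting Proof of the Greedy Bounds for the 0-1 Min-Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Csirik, Frenk, Labbé and Zhang showed that a greedy heuristic for the 0-1 min-knapsack problem with positive integer data costs at most twice the optimum, and that a refinement of it costs at most 3/2 times the optimum. We reprove both bounds for the same heuristics. The first follows by counting coins in a row, and the second by adding two inequalities.

## 1 Introduction

An instance $(L,M)$ of the *min-knapsack* problem consists of a list $L$ of items $1,\ldots,n$, with positive integer sizes $a_j$ and costs $c_j$, and a positive integer demand $M$. Writing $a(X)$ and $c(X)$ for the total size and cost of a set $X$, the task is to

$$\begin{array}{rl}\text{minimize} & c(X)\\ \text{s.t.} & a(X)\ge M,\quad X\subseteq L.\end{array}$$

We call a feasible set a *cover* and denote the minimum by $OPT(L,M)$.

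Csirik, Frenk, Labbé and Zhang [2] proved a worst-case bound of 2 for a greedy heuristic due to Gens and Levner [5], and a bound of 3/2 for their own refinement. Other algorithms reach the factor 2 through a strengthened linear relaxation, by duality [1] or by rounding (see [4]). Further greedy heuristics appear in [6], whose proofs we have not been able to consult.

This note simplifies the analysis of [2]. From that paper we keep the choice of the first big item $t$ of an optimal solution, the intermediate bound $OPT+c_t$, and the two estimates for the refined heuristic. The main work in [2] is the proof of the intermediate bound. It separates the items common to the greedy and optimal solutions from the others, converts costs into sizes at the rate $c_t/a_t$, applies feasibility, and converts back (inequalities (3)–(5) there).

We replace this computation by one observation: *in a row of coins of positive value, a set consisting of the cheapest coins is worth less than any set with more coins.* Cutting items into equal pieces is the familiar idea behind Dantzig's rule for the fractional knapsack problem [3]. The point here is to apply it only to the items of the two sets being compared, among which the greedy set is an initial segment. We also remove the case distinction on $c_t$ from the proof of the bound 3/2. No outside result is used.

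## 2 The Heuristic

**Algorithm** $GR$

**Step 1.** Number the items so that $c_1/a_1\le\cdots\le c_n/a_n$, breaking ties arbitrarily.

**Step 2.** Start with $S=\emptyset$. For $j=1,\ldots,n$:

(a) if $a(S)+a_j<M$, call $j$ *small* and add it to $S$;

(b) otherwise call $j$ *big*, record $S\cup\{j\}$ as a candidate, and leave $S$ unchanged.

The output is a cheapest candidate, and $GR(L,M)$ denotes its cost. This is the heuristic of [2], whose sublists $S_i$ and $B_i$ are the runs of consecutive small and big items. Step 1 takes time $O(n\log n)$ and Step 2 takes time $O(n)$.

The subproblems below require two conventions, which are implicit in [2]. If the demand is not positive, a heuristic returns the empty set, at cost 0. If there is no cover, its value is $\infty$.

## 3 Results

**Lemma 1** *Let $M>0$. Every cover $X$ contains a big item $t$ such that*

$$GR(L,M)\le c(X)+c_t\le 2\,c(X).$$

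*In particular, $GR(L,M)\le 2\cdot OPT(L,M)$ for every feasible instance.*

**Proof.** The small items have total size less than $M$, so $X$ contains a big item. Let $t$ be the first one, and let $S$ be the set of all small items before $t$. Every item of $X$ before $t$ is small, so $S$ is an initial segment of $S\cup X$.

Exchange each item $j$ of $S\cup X$ for $a_j$ coins of value $c_j/a_j$, and lay the coins in a row in list order. Then $S$ owns the first coins of the row, which are the cheapest. But $X$ owns more coins than $S$, since $a(S)<M\le a(X)$. Hence $c(S)<c(X)$, and the candidate $S\cup\{t\}$ costs less than $c(X)+c_t$. ∎

The **improved heuristic** $IGR$ of [2] also tries fixing each big item in advance and meeting the remaining demand with $GR$:

$$IGR(L,M)=\min\Big\{GR(L,M),\ \min_{t\text{ big}}\big(c_t+GR(L\setminus\{t\},M-a_t)\big)\Big\}.\tag{1}$$

The list is sorted only once, so this takes time $O(n^2)$.

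**Lemma 2** *For every feasible instance,*

$$IGR(L,M)\le 3/2\cdot OPT(L,M).$$

**Proof.** Let $X$ be an optimal cover and take $t$ from Lemma 1. The set $X\setminus\{t\}$ is a cover for $(L\setminus\{t\},M-a_t)$. On that subproblem $GR$ therefore costs at most $2(c(X)-c_t)$, by Lemma 1, or trivially if $M-a_t\le0$. Adding our bounds for the two corresponding terms of (1) gives

$$2\cdot IGR(L,M)\le\big(c(X)+c_t\big)+\big(c_t+2(c(X)-c_t)\big)=3\,c(X).\qquad ∎$$

This completes the proof of both bounds. We close with two remarks.

First, the same addition yields an approximation scheme of the kind that [2] suggests without proof, by analogy with Sahni's scheme [7]. Put $H_1=GR$ and, for $M>0$,

$$H_{k+1}(L,M)=\min\Big\{GR(L,M),\ \min_{t\text{ big}}\big(c_t+H_k(L\setminus\{t\},M-a_t)\big)\Big\}.$$

Thus $H_2=IGR$, and for fixed $k$ the heuristic $H_k$ takes time $O(n^k)$ after sorting. We claim that $k\,H_k(L,M)\le(k+1)\,c(X)$ for every cover $X$. This is trivial for $M\le0$. For $M>0$, Lemma 1 gives the case $k=1$, and its item $t$ gives the induction step:

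$$(k+1)\,H_{k+1}(L,M)\le\big(c(X)+c_t\big)+\big(k\,c_t+(k+1)(c(X)-c_t)\big)=(k+2)\,c(X).$$

So $H_k$ has a worst-case bound of $1+1/k$.

Second, this bound is tight for every $k\ge1$, and hence for $GR$ and $IGR$. For an integer $N\ge3$, take one item of size $N-1$ and cost $N-2$, followed by $k$ items of size and cost $N$, and let $M=kN$. Every cover contains the last $k$ items, so the optimum is $kN$. The heuristic $H_k$ fixes at most $k-1$ items in advance, so each demand it meets is at least $N$. The first item is therefore small in every scan and belongs to every candidate. Thus $H_k(L,M)=(k+1)N-2$, and the ratio to the optimum tends to $1+1/k$ as $N$ grows.

## References

[1] Carnes T. and D. Shmoys, Primal-dual schema for capacitated covering problems, *Proc. IPCO 2008*, Springer, 288-302.

[2] Csirik J., J.B.G. Frenk, M. Labbé and S. Zhang, Heuristics for the 0-1 min-knapsack problem, *Acta Cybernetica 10* (1991), 15-20.

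[3] Dantzig G.B., Discrete-variable extremum problems, *Operations Research 5* (1957), 266-277.

[4] Faenza Y., I. Malinović, M. Mastrolilli and O. Svensson, On bounded pitch inequalities for the min-knapsack polytope, arXiv:1801.08850 (2018).

[5] Gens G. and E. Levner, Computational complexity of approximation algorithms for combinatorial problems, *Lecture Notes in Computer Science 74* (1979), 292-300.

[6] Güntzer M.M. and D. Jungnickel, Approximate minimization algorithms for the 0/1 knapsack and subset-sum problem, *Operations Research Letters 26* (2000), 55-66.

[7] Sahni S., Approximate algorithms for the 0/1 knapsack problem, *JACM 22* (1975), 115-124.
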